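# Superlinear Speedup and a Sharp Communication Threshold in Federated Conditional Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional stochastic optimization (CSO) minimizes an average, over tasks, of nonlinear functions of conditional means. Federated methods for it aim to use few samples, few communication rounds and little memory, and their benchmark has been linear speedup in the number of workers $N$. This paper determines how the three resources trade off for smooth nonconvex CSO in polylogarithmic dimension. Suppose that each worker has $M$ bits and that the local objectives have second-order heterogeneity $\zeta$. We give an algorithm (Pool-FCSG) that finds an $\epsilon$-stationary point with $\tilde O(\epsilon^{-3}+\epsilon^{-4}/\sqrt{NM})$ oracle calls in total and $\tilde O(\epsilon^{-1}+(\zeta+M^{-1/2})\epsilon^{-2})$ rounds. We prove that no randomized algorithm uses fewer calls, up to logarithms. Consequently, when $N^3M\le\epsilon^{-2}$, the optimal parallel speedup is $N^{3/2}$. This gain has a sharp threshold: below about $\epsilon^{-2}/\sqrt M$ rounds, every algorithm needs $\tilde\Omega(\epsilon^{-4}/\sqrt M)$ calls, even with identical workers. The lower bounds hold in all larger dimensions, and the upper bound holds in every dimension with explicit dependence on it.

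## 1 Introduction

Conditional stochastic optimization models invariant learning, meta-learning and AUPRC maximization, among other tasks [2]. Wu et al. [1] introduced its federated version, whose unconstrained form is

$$
\min_{x\in\mathbb R^d}F(x):=\frac1N\sum_{n=1}^NF^n(x),\qquad F^n(x):=\mathbb E_{\xi\sim P^n}\,f^n_\xi\big(\mathbb E_{\eta\mid\xi}\,g^n_\eta(x,\xi)\big).\tag{1}
$$

Here $g^n_\eta(\cdot,\xi):\mathbb R^d\to\mathbb R^p$ and $f^n_\xi:\mathbb R^p\to\mathbb R$ are continuously differentiable. We call $\xi$ a *task*. The fastest method of [1], Acc-FCSG-M, uses $O(\epsilon^{-5})$ oracle calls and $O(\epsilon^{-2})$ rounds. It divides the calls evenly among the workers, which gives linear speedup.

The methods of [1] deliberately keep no estimate of any task's inner mean between iterations. A table of such estimates, as used in finite-sum methods [7, 8], does not fit in memory when tasks arrive online. Yet every worker has room for some estimates, and a federation has $N$ times as much room. Using that room requires communication. This raises a question: *given the memory of a worker and the number of rounds, how many samples does Problem (1) require, and is linear speedup the most that $N$ workers can give?*

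We answer it, up to logarithmic factors, in polylogarithmic dimension. Our contributions are as follows.

1) We propose Pool-FCSG, which stores inner estimates only where they are most expensive to recompute. It uses $\tilde O(\epsilon^{-3}+\epsilon^{-4}/\sqrt{NM})$ calls. The best published bound we know under our assumptions is $\tilde O(\epsilon^{-4})$ [3].

2) We prove a matching lower bound for all randomized algorithms, however they encode their memory and however often they communicate. The optimal speedup is therefore $N^{3/2}$ over a polynomial range of $N$.

3) We locate the communication needed for this gain. For sufficiently similar workers and $NM\le\epsilon^{-2}$, the optimal number of calls drops by a factor $\sqrt N$ as the number of rounds crosses a polylogarithmic window around $\epsilon^{-2}/\sqrt M$. It is flat on both sides of the window.

## 2 Related Work

### 2.1 Conditional Stochastic Optimization

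[2] obtained complexities $O(\epsilon^{-6})$ and $O(\epsilon^{-5})$ on one machine. Its $\epsilon^{-5}$ lower bound, which [1] takes as a benchmark, concerns a biased gradient oracle with a fixed inner batch. [3] reached $\tilde O(\epsilon^{-4})$ with multilevel Monte Carlo [4]. Under more smoothness, [5] obtained $O(\epsilon^{-3.5})$, and [6] combined multilevel estimators with variance reduction. For $I$ tasks, [8] attains $O(I\epsilon^{-3})$ by storing an estimate for every task. From below, CSO inherits the $\Omega(\epsilon^{-3})$ bound of ordinary stochastic optimization [18]; see [19] for individually smooth, reusable samples. These works do not describe what an intermediate amount of memory can achieve.

Our estimator combines multilevel differences [3, 4] with nested SPIDER tracking [9, 10]. We arrange the tracking on a binary tree, as in [11, 19].

### 2.2 Communication and Memory

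[12, 13] save rounds under second-order heterogeneity by letting one worker take corrected local steps, and we use the same device. [13] also proves that order $\zeta\epsilon^{-2}$ rounds are necessary for zero-respecting methods in high dimension. Theorem 5.1(c) is a version of that bound for our model, and uses the parity splitting of [14]. [15] trades memory against communication in convex problems, at a fixed sample complexity. In parallel computing, aggregate memory is a known source of superlinear speedup [16].

Our lower bounds use a hidden chain [17, 18] with noisy sign vectors, as in [19]. Chains for noiseless optimization now exist in constant dimension [20, 21]. We construct a different one, in which the direction of progress enters linearly through a bounded term. We handle memory by the time-window method of Borodin and Cook [22]. For memory lower bounds in convex optimization, see [23].

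## 3 Preliminary

Write $\bar g^n(x,\xi)=\mathbb E_{\eta\mid\xi}\,g^n_\eta(x,\xi)$. Then

$$
\nabla F^n(x)=\mathbb E_\xi\big[\nabla\bar g^n(x,\xi)^\top\nabla f^n_\xi(\bar g^n(x,\xi))\big].
$$

Matrices carry the operator norm. Tildes hide powers of $\log(2dpN/\epsilon)$.

**Table 1.** Total oracle calls and rounds. The last four rows are in the setting of Corollary 5.2.

| Result | Calls | Rounds |
|---|---|---|
| Acc-FCSG-M [1] | $O(\epsilon^{-5})$ | $O(\epsilon^{-2})$ |
| Multilevel method, one machine [3] | $\tilde O(\epsilon^{-4})$ | – |
| Pool-FCSG | $\tilde O(\epsilon^{-3}+\epsilon^{-4}/\sqrt{NM})$ | $\tilde O((\zeta+M^{-1/2})\epsilon^{-2})$ |
| Lower bound | $\tilde\Omega(\epsilon^{-3}+\epsilon^{-4}/\sqrt{NM})$ | any |
| Pool-FCSG, longer local runs | $\tilde O(\epsilon^{-4}/\sqrt M)$ | $\tilde O(\zeta\epsilon^{-2})$ |
| Lower bound | $\tilde\Omega(\epsilon^{-4}/\sqrt M)$ | $\ll\epsilon^{-2}/\sqrt M$ |

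### 3.1 Assumptions

We normalize the problem constants to one. The following hold for all $n,\xi,x,x'$.

**Assumption 3.1** (Smoothness). $\nabla f^n_\xi$ is 1-Lipschitz, and $\mathbb E_{\eta\mid\xi}\|\nabla g^n_\eta(x,\xi)-\nabla g^n_\eta(x',\xi)\|^2\le\|x-x'\|^2$.

**Assumption 3.2** (Bounded gradient). $\|\nabla f^n_\xi\|\le1$ everywhere, and $\mathbb E_{\eta\mid\xi}\|\nabla g^n_\eta(x,\xi)\|^2\le1$.

**Assumption 3.3** (Bounded variance). $\mathbb E_{\eta\mid\xi}\|g^n_\eta(x,\xi)-\bar g^n(x,\xi)\|^2\le1$.

These are the three assumptions of [1], in the stronger per-task, mean-square form customary for variance reduction [8]. They make each $F^n$ 1-Lipschitz and 2-smooth.

**Assumption 3.4** (Initialization). $F(0)-\inf F\le1$ and $\|\bar g^n(0,\xi)\|\le1$.

The second condition is used only to store inner estimates in finitely many bits.

**Assumption 3.5** (Heterogeneity). $\nabla F^n-\nabla F$ is $\zeta$-Lipschitz, where $0\le\zeta\le4$.

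This always holds with $\zeta=4$, so it excludes no instance.

### 3.2 Computational Model

A task is named by $\kappa$ bits. Worker $n$ can make three kinds of *call*:

- draw a task $\xi\sim P^n$;
- an *outer call*: given $(\xi,y)$, obtain $f^n_\xi(y)$ and $\nabla f^n_\xi(y)$;
- an *inner call*: given $(\xi,x,x')$, draw a fresh $\eta\mid\xi$ and obtain the value and Jacobian of $g^n_\eta(\cdot,\xi)$ at both points.

Each worker has a state of $M$ bits, initially zero. All workers can read a common random seed at no cost. The computation consists of phases separated by at most $R$ *rounds*.

Within a phase, a worker uses its state and the seed to choose a call or to end its phase. Its next state is any measurable function of these and the exact answer. A round replaces the $N$ states by any function of all of them and the seed. The output $\hat x$ is also such a function. A server with its own $M$ bits can be counted as another worker.

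The *sample complexity* $Q$ bounds the total number of calls. The *parallel time* $Q_{\rm par}$ bounds the sum, over phases, of the largest number of calls made by one worker. An algorithm is *$\epsilon$-accurate* if $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ on every instance satisfying Assumptions 3.1–3.5.

## 4 Proposed Algorithm

In a multilevel gradient estimator, the correction with inner batch size $m$ needs about $\epsilon^{-2}/m$ tasks. Over the whole run it costs about $\sqrt m\,\epsilon^{-3}$ calls if inner estimates are recomputed, and about $\epsilon^{-3}$ if they are stored. Thus the most expensive levels need the least memory. With room for $S$ tasks we store all levels with $m\ge\epsilon^{-2}/S$, and the others cost $\epsilon^{-4}/\sqrt S$.

### 4.1 Multilevel Tree Estimator

For $0<\epsilon\le1$, let $h$ be the least positive integer with $10(h+1)^22^{-h}\le\epsilon$. Set $\alpha=2^{-h}$. The algorithm runs $2^h$ epochs of $2^h$ steps, each of length at most $\alpha$.

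Index the steps of an epoch by $t=0,\dots,2^h-1$. For $t\ge1$, the *height* $j(t)$ is the largest $j$ such that $2^j$ divides $t$, and the *parent* of $t$ is $t^-=t-2^{j(t)}$. Set $j(0)=h$. The ancestor set $\mathcal A(t)=\{t,t^-,\dots,0\}$ has at most $h+1$ elements. **Every term involving $t^-$ is omitted when $t=0$.**

For levels $\ell=0,\dots,h$, define

$$
m_{\ell,j}=\max\{1,4^{\ell+j-h}\},\qquad b_{\ell,j}=4^{\min\{j,h-\ell\}}.
$$

We suppress the worker index. A level-$\ell$ *tracker* of a task $\xi$ is updated by

$$
y_\ell(t)=y_\ell(t^-)+\frac1{m_{\ell,j(t)}}\sum_{i=1}^{m_{\ell,j(t)}}\big[g_{\eta_i}(x_t,\xi)-g_{\eta_i}(x_{t^-},\xi)\big],\tag{2}
$$

with fresh inner samples. A task assigned to level $\ell$ carries the trackers $y_\ell$ and $y_{\ell-1}$. With one more fresh $\eta$, it produces

$$
\begin{aligned}
w_\ell(t)&=\nabla f_\xi(y_\ell(t))-\nabla f_\xi(y_{\ell-1}(t)),\\
Z_\ell(t)&=\nabla g_\eta(x_t,\xi)^\top w_\ell(t)-\nabla g_\eta(x_{t^-},\xi)^\top w_\ell(t^-).
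\end{aligned}\tag{3}
$$

At level $0$, the term with $y_{-1}$ is omitted.

Stored tasks influence later iterates, so their errors need not be centered. However, $Z_\ell(t)$ depends on at most $h+1$ iterates. This permits a union bound over all possible paths.

### 4.2 Pool-FCSG

Set

$$
B_0=864h(h+1),\qquad B=B_0+\lceil144h(h+1)\,d\log(3d/\alpha^2)\rceil.
$$

A *global task* is drawn and processed by an independently and uniformly chosen worker. A *local task* is drawn and processed by the current leader. The symbol $[\cdot]$ rounds each coordinate toward zero to a multiple of $\alpha^2/d$, and $0/\|0\|=0$.

**Algorithm 1: Pool-FCSG**

**Input:** an integer pool size $s\ge0$ and a power of two $q\le2^h$. Start from $x_0=0$.

Repeat for $2^h$ epochs:

1. Choose a leader uniformly at random. For each level, start a new *global pool* of $Ns$ global tasks and a new *local pool* of $s$ local tasks. Pool tasks are drawn when first used.
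2. For $t=0,\dots,2^h-1$, with $j=j(t)$:
   - The step is *global* if $q$ divides $t$, and *local* otherwise. At a global step, broadcast $x_t$.
   - For each level $\ell$:
     - Apply (2) to the first $Bb_{\ell,j}$ tasks of the local pool, or to all of them if there are fewer. At a global step, do the same in the global pool.
     - If the pool of the step's type has at least $Bb_{\ell,j}$ tasks, use its first $Bb_{\ell,j}$ tasks as the batch.
     - Otherwise use $B_0b_{\ell,j}$ *fresh* tasks of that type. Each worker handles its fresh tasks one at a time and computes their trackers along $\mathcal A(t)$ from scratch.
     - Project each $Z_\ell(t)$ in the batch onto the ball of radius $36(h+1)\alpha b_{\ell,j}$ about zero. Let $\Delta_\ell(t)$ be the average.
   - At a global step, send these averages to the leader.
   - The leader sets $u_t=u_{t^-}+\sum_\ell\Delta_\ell(t)$ and $x_{t+1}=x_t-[\alpha u_t/\|u_t\|]$.
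3. Start the next epoch from $x_{2^h}$.

**Output:** a uniformly random one of the $4^h$ points at which $u_t$ was computed.

Appendix B gives the finite-precision implementation and the proof of the following result.

**Theorem 4.1.** *Suppose Assumptions 3.1–3.5 hold and $\zeta(q-1)\le1$. Put $S=Ns$ if $q=1$ or $Bq^2\le s$, and $S=s$ otherwise. Then Pool-FCSG is $\epsilon$-accurate with*

$$
M=\tilde O\big(d+(s+1)(p+\kappa)\big),\qquad R=\tilde O\Big(\frac1{q\epsilon^2}\Big),\qquad Q=\tilde O\Big(\frac d{\epsilon^3}+\frac1{\epsilon^4}\min\Big\{1,\sqrt{\frac dS}\Big\}\Big).
$$

*If $Bq^2\le s$, then also*

$$
Q_{\rm par}=\tilde O\Big(\frac d{\epsilon^3}+\frac1{N^{3/2}\epsilon^4}\sqrt{\frac ds}\Big).
$$

**Remark 4.2.** The term $d\epsilon^{-3}$ is the cost of the pools. With $s=0$ and $q=1$ it disappears. The algorithm then keeps no task between steps, as in [1], and uses $\tilde O(\epsilon^{-4})$ calls and $\tilde O(\epsilon^{-2})$ rounds in every dimension.

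## 5 Lower Bounds

The hard instance has about $\epsilon^{-2}/\sqrt k$ stages, for a parameter $k$. Passing a stage requires accurate inner means of $k$ different tasks. A machine that cannot store that many must estimate most of them again, at a cost of order $\epsilon^{-2}$.

Taking $k$ above the capacity of the federation gives part (a) below. Taking it above the capacity of one worker forces each stage to cost either a round or order $\epsilon^{-2}$ calls, which gives part (b). The proof is in Appendix C.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that the following holds. Let $\epsilon\le c$, $\min\{d,p\}\ge C\log^2(1/\epsilon)$, $\kappa\ge C\log(1/\epsilon)$, $N\le\epsilon^{-10}$, $M\ge p$ and $R\ge1$. Every $\epsilon$-accurate algorithm satisfies:*

*(a) $Q\ge c\big(\epsilon^{-3}+\epsilon^{-4}\sqrt{p/(NM)}\big)$.*

*(b) If $R\le c\,\epsilon^{-2}\sqrt{p/M}$, then $Q\ge c\,\epsilon^{-4}\sqrt{p/M}$.*

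*(c) If $N\ge2$ and $R\le c\,\zeta\epsilon^{-2}$, then $Q>\epsilon^{-10}$.*

*Parts (a) and (b) hold already for identical workers, affine inner functions and bounded inner noise.*

Write $a\ll b$ if $b/a$ exceeds a suitable fixed power of $\log(1/\epsilon)$.

**Corollary 5.2.** *In the setting of Theorem 5.1, let $d,p,\kappa$ be at most polylogarithmic in $1/\epsilon$. Let $N\ge2$, $\epsilon\le\zeta\le4$ and $1\ll M\le\epsilon^{-2}$. The optimal sample complexity is*

$$
\begin{cases}
\text{greater than }\epsilon^{-10},&R\ll\zeta\epsilon^{-2},\\[2pt]
\tilde\Theta\big(\epsilon^{-4}/\sqrt M\big),&\zeta\epsilon^{-2}\ll R\ll M^{-1/2}\epsilon^{-2},\\[2pt]
\tilde\Theta\big(\epsilon^{-3}+\epsilon^{-4}/\sqrt{NM}\big),&(\zeta+M^{-1/2})\epsilon^{-2}\ll R.
\end{cases}
$$

*In the last regime, if $N^3M\le\epsilon^{-2}$, the optimal parallel time is $\tilde\Theta\big(N^{-3/2}\epsilon^{-4}/\sqrt M\big)$.*

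*Proof.* The lower bounds follow from Theorem 5.1, since an algorithm makes at most $NQ_{\rm par}$ calls. For the upper bounds, use Theorem 4.1 with $s=\tilde\Theta(M)$ and $s\ge B$. In the second regime, let $q$ be the largest power of two not exceeding $\max\{1,1/\zeta\}$. In the third, replace $1/\zeta$ by $\min\{1/\zeta,\sqrt{s/B}\}$. ∎

**Remark 5.3.** Taking $N=1$ in the two theorems shows that one worker needs time $\tilde\Theta(\epsilon^{-4}/\sqrt M)$. So the optimal speedup is $\tilde\Theta(N^{3/2})$ in the last regime when $N^3M\le\epsilon^{-2}$, and at most $\tilde O(N)$ in the second. For an example of the jump in sample complexity, take identical workers and $N=M=1/\epsilon$. Then $\tilde O(\epsilon^{-3/2})$ rounds permit $\tilde O(\epsilon^{-3})$ calls, while a polylogarithmic factor fewer rounds forces $\tilde\Omega(\epsilon^{-7/2})$ calls.

## 6 Conclusion

We determined the sample complexity of smooth nonconvex federated CSO in polylogarithmic dimension as a function of memory, communication and heterogeneity. Workers contribute memory as well as computation, so the optimal speedup can be $N^{3/2}$. Their memories combine only if they communicate about once every $\sqrt M$ steps or more often.

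**Limitation.** In larger dimensions the upper and lower bounds differ by factors polynomial in $d$. The lower bounds use black-box outer functions with only a Lipschitz gradient, so smoother or explicitly known functions may be easier. The algorithm must be able to revisit a stored task. We have not tested it experimentally.

## A Supplementary Material

### A.1 Basic Lemmas

We use the vector Bernstein inequality [24]. If $X_1,\dots,X_b$ are independent centered vectors in a Euclidean space, with $\|X_i\|\le a$ and $\mathbb E\|X_i\|^2\le v$, then

$$
\Pr\Big(\Big\|\sum_iX_i\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2bv+2ar/3}\Big).
$$

**Lemma A.1.** *Let $Z_1,\dots,Z_b$ be i.i.d. with $\mathbb E\|Z_1\|^2\le v$. Let $\hat Z$ be the average of their projections onto the ball of radius $v/\alpha$ about zero. Then*

$$
\Pr(\|\hat Z-\mathbb EZ_1\|>2\alpha)\le2e^{-b\alpha^2/(4v)}.
$$

*Proof.* Projection changes the mean by at most $\mathbb E[\|Z_1\|\mathbf 1\{\|Z_1\|>v/\alpha\}]\le\alpha$. Apply Bernstein's inequality to the centered projections with $a=2v/\alpha$ and $r=b\alpha$. ∎

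Let $\mathbb S_D=\{\pm D^{-1/2}\}^D$. For $\theta\in\mathbb S_D$ and $0\le\rho\le1$, a *$\rho$-copy* of $\theta$ is a random element of $\mathbb S_D$ with independent coordinates and mean $\rho\theta$.

**Lemma A.2.** *(a) For fixed $z$ and uniform $\theta\in\mathbb S_D$, we have $\Pr(\langle\theta,z\rangle>\|z\|/2)\le e^{-D/8}$.*

*(b) Suppose an experiment draws at most $k$ fresh $\rho$-copies of adaptively chosen elements of $\mathbb S_D$. Let $\Pr_0$ be its law when every copy is replaced by a fresh uniform vector. Then $\Pr(E)^2\le e^{\rho^2Dk}\Pr_0(E)$ for every event $E$.*

*Proof.* Part (a) is Hoeffding's inequality. For (b), a copy $z$ of $\theta$ has density $\prod_i(1+\rho D\theta_iz_i)$ with respect to the uniform law. The second moment of this density is $(1+\rho^2)^D$. By successive conditioning, the likelihood ratio of the experiment has second moment at most $e^{\rho^2Dk}$ under $\Pr_0$. Apply Cauchy–Schwarz. ∎

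## B Proof for the Pool-FCSG Algorithm

### B.1 Proofs of the Intermediate Lemmas

Call $(x_a)_{a\in\mathcal A(t)}$ a *path* if $\|x_a-x_{a^-}\|\le2^{j(a)}\alpha$ for every $a\ne0$ in $\mathcal A(t)$. The iterates always form a path.

**Lemma B.1.** *Fix a deterministic path and a task $\xi$, and let $j=j(t)$. Then*

$$
\mathbb E\|y_\ell(t)-\bar g(x_t,\xi)\|^2\le(h+1)4^{-\ell},\qquad\mathbb E\|Z_\ell(t)\|^2\le36(h+1)\alpha^2b_{\ell,j}.
$$

*Proof.* Integrating the Jacobian along a segment gives $\mathbb E\|g_\eta(x,\xi)-g_\eta(x',\xi)\|^2\le\|x-x'\|^2$. The error of $y_\ell(t)$ is a sum of independent centered terms, one for each $a\in\mathcal A(t)$. Each has second moment at most $4^{j(a)-h}/m_{\ell,j(a)}\le4^{-\ell}$, where for $a=0$ we use Assumption 3.3. This proves the first bound.

For $\ell\ge1$ it follows that $\|w_\ell(a)\|_{L^2}\le3\sqrt{h+1}\,2^{-\ell}$. The same holds for $\ell=0$, since $\|w_0\|\le1$. The sample $\eta$ in (3) is independent of the trackers, so

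$$
\|Z_\ell(t)\|_{L^2}\le6\sqrt{h+1}\,2^{h-\ell}\alpha .
$$

This settles $t=0$. For $t\ge1$, we also have

$$
Z_\ell(t)=\big[\nabla g_\eta(x_t,\xi)-\nabla g_\eta(x_{t^-},\xi)\big]^\top w_\ell(t)+\nabla g_\eta(x_{t^-},\xi)^\top\big[w_\ell(t)-w_\ell(t^-)\big].
$$

Here $\|w_\ell(t)\|\le2$, and each tracker moves by at most $2^j\alpha$ in $L^2$. Hence $\|Z_\ell(t)\|_{L^2}\le4\cdot2^j\alpha$. Take the smaller of the two bounds. ∎

For a deterministic path, let $\mu_\ell(t)$ be the mean of $Z_\ell(t)$ for a new task of the type of step $t$, given the leader. We regard $\mu_\ell(t)$ as a function of the path and evaluate it at the actual iterates. In the next two lemmas, $\Delta_\ell(t)$ and $u_t$ denote the values computed in exact arithmetic from those iterates.

**Lemma B.2.** *With probability at least $1-\alpha$, we have $\|\Delta_\ell(t)-\mu_\ell(t)\|\le2\alpha$ for all epochs, steps and levels.*

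*Proof.* A fresh batch is independent of the path, given the leader. By Lemmas A.1 and B.1, it fails with probability at most $2e^{-B_0/(144(h+1))}=2e^{-6h}$.

For a pool batch, condition on the earlier epochs and on the leader. Draw in advance all pool tasks and all their inner samples, indexed by step. This is legitimate because their laws do not depend on the iterates. For each deterministic path, the batch then consists of i.i.d. vectors and fails with probability at most $2e^{-B/(144(h+1))}$.

Every iterate of the epoch is a grid point within distance one of $x_0$. So there are at most $(3d/\alpha^2)^{dh}$ possible paths to step $t$. By the choice of $B$, the probability that any of them fails is at most $2e^{-6h}$.

Summing over steps and levels gives $2(h+1)4^he^{-6h}\le\alpha$. ∎

**Lemma B.3.** *On the event of Lemma B.2, $\|u_t-\nabla F(x_t)\|\le(4(h+1)^2-1)\alpha$ at every step.*

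*Proof.* For a deterministic path, define

$$
U^n(t)=\mathbb E_{\xi\sim P^n}\mathbb E\big[\nabla\bar g^n(x_t,\xi)^\top\nabla f^n_\xi(y_h(t))\,\big|\,\xi\big],\qquad U=\frac1N\sum_nU^n.
$$

Lemma B.1 gives $\|U^n(t)-\nabla F^n(x_t)\|\le\sqrt{h+1}\,\alpha$.

Let $n$ be the leader. The sum $\sum_\ell\mu_\ell(a)$ telescopes over levels. It equals $U(a)-U(a^-)$ at a global step and $U^n(a)-U^n(a^-)$ at a local step. The global steps in $\mathcal A(t)$ are exactly those in $\mathcal A(t_0)$, where $t_0=q\lfloor t/q\rfloor$. Therefore

$$
\sum_{a\in\mathcal A(t)}\sum_\ell\mu_\ell(a)=U(t_0)+U^n(t)-U^n(t_0).
$$

By Assumption 3.5, this vector is within $3\sqrt{h+1}\,\alpha+\zeta(q-1)\alpha$ of $\nabla F(x_t)$. By Lemma B.2, it is within $2(h+1)^2\alpha$ of $u_t$. Finally, $3\sqrt{h+1}+2\le2(h+1)^2$ for $h\ge1$. ∎

### B.2 Proof of Theorem 4.1

**Calls and rounds.** An epoch has at most $2^{h-j}$ steps of height $j$. At such a step, the pools of level $\ell$ cost $O(Bb_{\ell,j}m_{\ell,j})=O(B4^j)$ calls. Summing over heights, levels and epochs gives $O(hB8^h)=\tilde O(d\epsilon^{-3})$.

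A fresh task of level $\ell$ costs $O(h4^\ell)$ calls. Since $\sum_j2^{-j}b_{\ell,j}\le3\cdot2^{h-\ell}$, the fresh batches of this level cost $O(hB_08^h2^\ell)$ over the whole run.

If $q=1$ there are no local steps, and if $Bq^2\le s$ every local step uses the pool. In all cases, therefore, a fresh batch occurs only at levels with $B4^{h-\ell}>S$. Summing over these levels gives

$$
O\big(hB_016^h\min\{1,\sqrt{B/S}\}\big)\tag{4}
$$

calls. This proves the bound on $Q$. Each global step takes two rounds, so $R=O(4^h/q)$.

**Load.** We let the algorithm stop and output $0$ if some global pool or fresh global batch, of size $b$, assigns more than $6b/N+\log_2N+5h$ tasks to one worker. A binomial variable $X$ satisfies the Chernoff bound $\Pr(X\ge r)\le2^{-r}$ for $r\ge6\,\mathbb EX$. There are at most $2(h+1)4^h$ pools and batches, so this stop has probability at most $\alpha$.

Suppose $Bq^2\le s$. Every fresh batch is then global and has $b>B_0Ns/B\ge N$ tasks of equal cost. Each worker handles $\tilde O(b/N)$ of them. So the parallel time is at most the total cost of the pools plus $\tilde O(1/N)$ times (4). This is the stated bound on $Q_{\rm par}$.

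**Memory.** All iterates have norm at most $2^h$. Hence every value and Jacobian returned by an inner call has conditional second moment at most $(2+2^h)^2$. We also stop and output $0$ if one of them has norm above $K=2(2+2^h)\sqrt{Q/\alpha}$. By Markov's inequality, this has probability at most $\alpha$.

Iterates lie on a grid and are stored exactly. Round every other stored vector to accuracy $\delta$ after each update. Compare with exact arithmetic at the same iterates and samples. A tracker has error $O(Q\delta)$. Both $\nabla f_\xi$ and projection are 1-Lipschitz, so $u_t$ has error $O(h^2KQ\delta)$. Choose $\delta$ to make this at most $\alpha$. Stored estimates have norm $O(h^2K)$, so $\tilde O(1)$ bits per coordinate suffice.

Since $\mathcal A(t+1)\setminus\{t+1\}\subseteq\mathcal A(t)$, we only need to keep values indexed by $\mathcal A(t)$. A worker thus stores counters, $O(h)$ vectors in $\mathbb R^d$, and $\tilde O(s+1)$ tasks with $O(h)$ vectors in $\mathbb R^p$ each. This proves the bound on $M$.

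**Accuracy.** Consider the rounded algorithm without the two stopping rules. Its iterates are adapted grid points with steps of length at most $\alpha$, so Lemmas B.2 and B.3 apply. With probability at least $1-3\alpha$, neither rule is triggered and every computed $u_t$ is within $e=4(h+1)^2\alpha$ of $\nabla F(x_t)$.

On this event, $\langle\nabla F(x_t),u_t/\|u_t\|\rangle\ge\|\nabla F(x_t)\|-2e$. Rounding changes a step by at most $\alpha^2$. Since $F$ is 1-Lipschitz and 2-smooth,

$$
F(x_{t+1})\le F(x_t)-\alpha\|\nabla F(x_t)\|+2\alpha e+2\alpha^2.
$$

Sum over all $\alpha^{-2}$ steps. The average gradient norm is at most $2e+3\alpha$. Off this event, the gradient norm is at most one. Thus

$$
\mathbb E\|\nabla F(\hat x)\|\le\big(8(h+1)^2+6\big)\alpha\le10(h+1)^2\alpha\le\epsilon.\qquad∎
$$

## C Proof of the Lower Bounds

### C.1 Proofs of the Intermediate Lemmas

**The chain.** Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a unit vector $\theta$, put

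$$
\omega(z)=\sqrt{1+\|z\|^2},\qquad a(\theta,z)=\langle\theta,z\rangle-\tfrac12\omega(z).
$$

As a function of $z$, it satisfies

$$
\tfrac12\le\|\nabla a\|\le\tfrac32,\qquad\|\nabla^2a\|\le\frac1{2\omega},\qquad a\le\omega.\tag{5}
$$

Also, $a(\theta,z)>0$ implies $\langle\theta,z\rangle>\|z\|/2$.

Let $T=2^J-1$, and let $\theta_1,\dots,\theta_T$ be unit vectors in $\mathbb R^D$. Write $x=(x^{(0)},\dots,x^{(J-1)})\in\mathbb R^{JD}$ and $r_j=2^{j/2}$. For $1\le t\le T$, let $j=j(t)$ again be the exponent of two in $t$, and define

$$
a_t(x)=a(\theta_t,x^{(j)}),\qquad\Gamma_t=\chi\Big(\frac{a_t-1}{r_j}\Big),\qquad\Psi_t=A\int_0^{a_t}\chi(u)\chi(r_j+2-u)\,du.
$$

The absolute constant $A$ is chosen below. We say that $x$ *hits* $t$ if $a_t(x)>0$. By convention, every point hits $0$.

Consider the binary search tree with leaves $0,\dots,T$ and internal nodes $1,\dots,T$. Node $t$, of height $j$, has leaves $t-2^j,\dots,t-1$ on its left and $t,\dots,t+2^j-1$ on its right. Given *hints* $z=(z_1,\dots,z_T)$ in $\mathbb R^D$, we attach two functions $V,H$ to each vertex.

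At every leaf, $V=0$. At leaf $T$, $H=0$. At leaf $t-1$, for $1\le t\le T$,

$$
H=-\langle z_t,x^{(j(t))}\rangle/\omega(x^{(j(t))}).
$$

At node $t$ of height $j$, with children $\mathsf L$ and $\mathsf R$,

$$
V_t=\Psi_t+(1-\Gamma_t)V_{\mathsf L}+\Gamma_t(V_{\mathsf R}+W_j),\qquad H_t=(1-\Gamma_t)H_{\mathsf L}+\Gamma_tH_{\mathsf R},
$$

where $W_0=0$ and $W_{j+1}=2W_j+3Ar_j$. With $\beta=1/128$, set

$$
G(x)=\beta\sum_j\big(\omega(x^{(j)})-1\big)-V_{\rm root}(x),\qquad H[z]=H_{\rm root}.
$$

The function $H[z]$ is linear in $z$.

**Lemma C.1.** *There are absolute constants $A,C_0$ with the following properties.*

*(a) $G(0)=0$, $G\ge-C_0T$, $\|\nabla G\|\le C_0\sqrt T$ and $\|\nabla^2G\|\le C_0$. The value, gradient and Hessian of $H[z]$ are bounded by $C_0\max_t\|z_t\|$.*

*(b) If $x$ does not hit $t$, replacing $\Gamma_t$ and $\Psi_t$ by zero leaves the values and gradients of $G$ and $H[z]$ at $x$ unchanged. If $x$ does not hit $t-1$, these values and gradients do not depend on $z_t$, with or without that replacement.*

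*(c) If $x$ does not hit $T$, then $\|\nabla G(x)+\nabla H[\theta](x)\|\ge1/400$.*

*Proof.* (a) Since $\chi'(u)=O(\max\{u,0\})$, (5) gives $\|\nabla\Gamma_t\|=O(1/r_j)$ and $\|\nabla^2\Gamma_t\|=O(1/r_j^2)$.

Suppose $\max_t\|z_t\|\le1$. Then $|H|\le1$ at every vertex, and the leaf functions have bounded first and second derivatives. Passing to a node of height $j$ increases the gradient bound by $O(1/r_j)$. As $\sum_j1/r_j<\infty$, all gradients are bounded by an absolute constant $C_H$. The Hessian bound then also increases by $O(1/r_j)$ at height $j$, so it stays bounded. None of these bounds involves $A$. Fix $A=2C_H+4$.

We have $0\le\Psi_t\le3Ar_j$. By induction, $V_{\mathsf L},V_{\mathsf R}\in[0,W_j]$ and $V_t\in[0,W_{j+1}]$. Also $W_j\le6A2^j$. In particular,

$$
0\le V_{\mathsf R}+W_j-V_{\mathsf L}\le12Ar_j^2.\tag{6}
$$

Let $\nabla_i$ denote differentiation in block $i$. We claim that, with constants independent of $t$,

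$$
\|\nabla_iV_t\|=O(r_i),\qquad\|\nabla_i\nabla_{i'}V_t\|=O(r_i/r_{i'})\qquad(i\le i'\le j).
$$

The functions $V_{\mathsf L},V_{\mathsf R}$ depend only on blocks below $j$, while $\Gamma_t,\Psi_t$ depend only on block $j$. There are three kinds of derivative:

- Those in lower blocks alone are convex combinations of the children's derivatives, so their constants do not grow.
- Those in block $j$ alone are bounded using (6) and the bounds on $\Gamma_t$.
- Mixed ones equal $\nabla_j\Gamma_t\otimes\nabla_i(V_{\mathsf R}-V_{\mathsf L})$, of norm $O(r_i/r_j)$.

This proves the claim. The Hessian blocks are thus $O(2^{-|i-i'|/2})$. Their row sums are bounded, so the Hessian is bounded. Finally, $\sum_ir_i^2=T$ gives the gradient bound, and $G\ge-W_J$.

(b) If $a_t(x)\le0$, then $\Gamma_t$, $\Psi_t$ and their gradients vanish at $x$. The hint $z_t$ appears only at leaf $t-1$. For $t\ge2$ that leaf lies on the right of node $t-1$, so its contribution is multiplied by $\Gamma_{t-1}$.

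(c) Walk down from the root. At node $t$, go left if $a_t(x)<1$, go right if $a_t(x)>1+r_j$, and stop otherwise. At every node passed, $\Gamma_t$ is constant near $x$.

Suppose the walk stops at node $t$ of height $j$. Then

$$
\nabla_jV_{\rm root}=\Big(A+\frac{\chi'((a_t-1)/r_j)}{r_j}\,(V_{\mathsf R}+W_j-V_{\mathsf L})\Big)\nabla_ja_t.
$$

By (5) and (6), this has norm at least $A/2$. So the gradient in question has norm at least $A/2-\beta-C_H\ge1$.

Otherwise the walk reaches a leaf. It is not leaf $T$, because $x$ does not hit $T$. Call it $t-1$. The walk turned left at node $t$, so $a_t(x)<1$. Write

$$
\omega=\omega(x^{(j(t))}),\qquad e=x^{(j(t))}/\omega,\qquad\gamma=\langle\theta_t,e\rangle.
$$

Then $\gamma^2\le\|e\|^2=1-\omega^{-2}$ and $a_t=\omega(\gamma-1/2)$. The gradient in block $j(t)$ is

$$
Y=\beta e-\nu(\theta_t-e/2)-(\theta_t-\gamma e)/\omega,
$$

where $\nu=d\Psi_t/da_t\ge0$. We test $Y$ against a vector of norm at most one.

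- If $\omega\le4$, then $\langle Y,-\theta_t\rangle\ge(1-\gamma^2)/\omega-\beta\ge\omega^{-3}-\beta\ge\beta$.
- If $\omega>4$ and $\gamma\ge0$, then $\gamma<3/4$. Hence $\langle Y,e-\gamma\theta_t\rangle=(\beta+\nu/2+\gamma/\omega)(\|e\|^2-\gamma^2)\ge3\beta/8$.
- If $\omega>4$ and $\gamma<0$, then $\nu=0$. Hence $\langle Y,e\rangle=\beta\|e\|^2-\gamma\omega^{-3}\ge15\beta/16$.

In each case $\|Y\|\ge3\beta/8>1/400$. ∎

**The instance.** From now on, $\epsilon$ is sufficiently small and the algorithm makes $Q\le\epsilon^{-10}$ calls. Let $C_1\ge1$ be a large absolute constant. For an integer $1\le k\le k_{\max}:=\lfloor(6400C_1\epsilon)^{-2}\rfloor$, set

$$
\rho=\frac1{4\sqrt k},\qquad\lambda=\frac{1600C_1\epsilon}\rho\le1,\qquad L=\Big\lfloor\frac k{32\lambda^2}\Big\rfloor,\qquad D=\lceil640\log(1/\epsilon)\rceil.
$$

Let $T=2^J-1$ be largest subject to $\lambda^2\rho T\le1$. Then

$$
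T=\Theta(\epsilon^{-2}/\sqrt k),\qquad L=\Theta(\epsilon^{-2}),\qquad\max\{T,L\}\le\epsilon^{-2}.\tag{7}
$$

For a large enough $C$ in Theorem 5.1, we have $d\ge JD$ and $p':=p-JD\ge p/2$. The instance ignores all model coordinates after the first $JD$.

Every worker has the uniform distribution on the same $I=\lceil\epsilon^{-5}\rceil$ tasks. Draw $\theta_1,\dots,\theta_T\in\mathbb S_D$ and *keys* $v_1,\dots,v_I\in\mathbb S_{p'}$ independently and uniformly. For each task $i$, draw hints $z^i=(z^i_t)_t$ as independent $\rho$-copies of the $\theta_t$. Given task $i$, the inner sample $\eta$ is a $\lambda$-copy of $v_i$. With $\Lambda_i(y)=\chi(4a(v_i,y))$, define

$$
g_\eta(x,i)=(x,\eta),\qquad f_i(x,y)=\frac{\lambda^2}{C_1}\Big(\rho\,G(x/\lambda)+\Lambda_i(y/\lambda)\,H[z^i](x/\lambda)\Big).
$$

An inner call reveals $\eta$. The algorithm may therefore store and reuse inner samples, within its memory.

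By (5), $\Lambda_i$ has bounded value, gradient and Hessian. By Lemma C.1(a) and $\lambda^2\rho T\le1$, the gradient of $f_i$, its Hessian and the gap $F(0)-\inf F$ are all $O(1/C_1)$. So for large $C_1$, every realization satisfies Assumptions 3.1–3.5 with $\zeta=0$.

Let $\bar z=I^{-1}\sum_iz^i$. Since $4a(v_i,v_i)=4-2\sqrt2>1$, we have $\Lambda_i(v_i)=1$, and hence

$$
F(x)=\frac{\lambda^2\rho}{C_1}\big(G+H[\bar z/\rho]\big)(x/\lambda).
$$

By Chebyshev's inequality, $\max_t\|\bar z_t/\rho-\theta_t\|\le1/(800C_0)$ except with probability $O(T/(\rho^2I))=O(\epsilon)$. On this event, parts (a) and (c) of Lemma C.1 give

$$
\|\nabla F(x)\|\ge\frac{\lambda\rho}{800C_1}=2\epsilon\quad\text{whenever $x/\lambda$ does not hit $T$.}\tag{8}
$$

An outer call $(i,(x,y))$ *hits* $t$ if $x/\lambda$ does. It *opens* task $i$ if $a(v_i,y/\lambda)>0$. If it does not open $i$, its answer depends on neither $v_i$ nor $z^i$.

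The *full run* lists the calls phase by phase, and worker by worker within a phase. For the purpose of hitting, we append the output as a last query. The *partial run* $(r,n)$ lists all calls before phase $r$, followed by those of worker $n$ in phase $r$. Workers do not interact within a phase, so each run is a sequential algorithm. All simulations below are cut off after $Q$ calls.

**Lemma C.2.** *Fix a run, and let $\tau_t$ be the time of its first hit of $t$. With probability $1-O(\epsilon^{13})$, the following holds for every $t\ge1$ with $\tau_t<\infty$: the calls in $[\tau_{t-1},\tau_t)$ open at least $k$ different tasks. In particular, $\tau_{t-1}<\tau_t$.*

*Proof.* Fix $t$. Condition on the seed, the keys, and all $\theta_{t'}$ and $z^i_{t'}$ with $t'\ne t$. Simulate the run with $\Gamma_t$ and $\Psi_t$ replaced by zero.

By Lemma C.1(b), the hint $z^i_t$ is needed only at a call that opens $i$ and hits $t-1$. Draw it at the first such call. Stop just before answering the call that would need a $k$-th hint. Let $E$ be the event that a query of this simulation, including its last, hits $t$.

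The simulation depends on $\theta_t$ only through the hints. If they are replaced by uniform vectors, its queries are independent of $\theta_t$. Lemma A.2 therefore gives

$$
\Pr(E)^2\le e^{\rho^2Dk}(Q+1)e^{-D/8}=(Q+1)e^{-D/16}=O(\epsilon^{30}).
$$

By Lemma C.1(b), the true run has the same queries up to and including its first hit of $t$, unless the simulation stops earlier. Outside $E$, that hit is therefore preceded by calls that hit $t-1$ and open $k$ different tasks. Take a union bound over $t\le T\le\epsilon^{-2}$. ∎

**Lemma C.3.** *Each of the following holds with probability $1-O(\epsilon)$.*

*(a) If $k\ge128NM/p$, no window of at most $L$ consecutive calls in the full run opens $k$ different tasks.*

*(b) If $k\ge128M/p$, no window of at most $L$ consecutive calls by one worker in one phase opens $k$ different tasks.*

*Proof.* Condition on the seed, the vectors $\theta_t$ and the hints. In (a), a *configuration* consists of the active worker's index and all $N$ states. In (b), it consists of that index and that worker's state. The configuration and the subsequent answers determine the window. We have $\log N\le p/4\le M/4$ for large $C$, so in both cases there are at most $e^{pk/128}$ configurations.

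Let $\phi(\sigma,v)$ be the probability that the window started from configuration $\sigma$ opens $k$ tasks when the keys are $v$. We first bound $\mathbb E_v\phi(\sigma,v)$ for a fixed $\sigma$.

Replace the inner samples by uniform vectors, and fix a set $\mathcal C$ of $k$ positions in the window. Consider the following simulation.

- At a position in $\mathcal C$, require an outer call to a task whose key has not yet been drawn, and then draw that key.
- Answer outer calls truthfully for tasks whose keys have been drawn.
- Answer all other outer calls as if $\Lambda_i\equiv0$.

Suppose that the first $k$ tasks to be opened are first opened exactly at the positions in $\mathcal C$. Then the simulation is faithful through the last of these positions, and each of its calls in $\mathcal C$ opens a freshly drawn key. By Lemma A.2(a), this has probability at most $e^{-p'k/8}$.

There are at most $L^k\le e^{p'k/32}$ choices of $\mathcal C$. Restoring the true inner samples by Lemma A.2(b) yields

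$$
\big(\mathbb E_v\phi(\sigma,v)\big)^2\le e^{\lambda^2p'L}\,e^{p'k/32}\,e^{-p'k/8}\le e^{-p'k/16}.
$$

Thus $\mathbb E_v\phi(\sigma,v)\le e^{-pk/64}$.

Now let $\sigma_*$ be the actual configuration before a given call. It may depend on the keys. Future samples are fresh, so the window starting there opens $k$ tasks with probability

$$
\mathbb E\,\phi(\sigma_*,v)\le\sum_\sigma\mathbb E_v\phi(\sigma,v)\le e^{-pk/128}\le e^{-p}.
$$

A union bound over the $Q$ starting times finishes the proof. ∎

### C.2 Proof of Theorem 5.1

In each part we show that, if $Q$ is below the stated bound, the output fails to hit $T$ with probability $1-O(\epsilon)$. By (8), or its analogue in part (c), the expected gradient norm over the random instance is then at least $2\epsilon(1-O(\epsilon))>\epsilon$. So the algorithm is not $\epsilon$-accurate on some fixed instance.

**Part (a).** Apply Lemma C.2 to the full run. If the output hits $T$, the run contains $T$ disjoint intervals, each of which opens $k$ tasks.

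First take $k=k_{\max}$. Each interval has at least $k$ calls, so $Q\ge kT=\Omega(\epsilon^{-3})$.

Next take $k=\lceil128NM/p\rceil$. If this exceeds $k_{\max}$, the second term in (a) is $O(\epsilon^{-3})$ and we are done. Otherwise, Lemma C.3(a) shows that each interval has more than $L$ calls. By (7),

$$
Q\ge LT=\Omega\big(\epsilon^{-4}\sqrt{p/(NM)}\big).
$$

**Part (b).** Take $k=\lceil128M/p\rceil$. If $k>k_{\max}$, the claim follows from (a). Otherwise, a small enough $c$ ensures $R+2\le T/2$.

Number the phases $0,\dots,R$. There are $(R+1)N=O(\epsilon^{-12})$ partial runs. So with probability $1-O(\epsilon)$, Lemma C.2 holds for all of them and for the full run, and Lemma C.3(b) holds too.

Let $\pi_r$ be the largest index hit by a call in phases $0,\dots,r$, or $0$ if there is none. Set $\pi_{-1}=0$. Suppose $\pi_r>\pi_{r-1}$, and let worker $n$ hit $\pi_r$ in phase $r$. In the partial run $(r,n)$, the first hits of $\pi_{r-1}+1,\dots,\pi_r$ occur in order. All of them are made by worker $n$ in phase $r$.

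The $\pi_r-\pi_{r-1}-1$ intervals between these hits each open $k$ tasks. By Lemma C.3(b), each has more than $L$ calls. Summing over phases gives $Q\ge L(\pi_R-R-1)$.

If the output hits $T$, Lemma C.2 for the full run gives $\pi_R\ge T-1$. Therefore

$$
Q\ge L(T-R-2)\ge LT/2=\Omega\big(\epsilon^{-4}\sqrt{p/M}\big).
$$

**Part (c).** We use the same random chain, with one task per worker and $g(x)=(x,0)$. Worker $n$ has the hint $z^n_t=c_t\theta_t$ if $n\equiv t\pmod2$, and $z^n_t=0$ otherwise. Here $c_t=N/\#\{n:n\equiv t\pmod 2\}\le3$, so the hints average to $\theta_t$. Set

$$
f^n(x,y)=\frac{\zeta\lambda^2}{C_2}\big(G+H[z^n]\big)(x/\lambda),\qquad\lambda=\frac{800C_2\epsilon}\zeta.
$$

Let $T=2^J-1$ be largest subject to $\zeta\lambda^2T\le1$. Then $T=\Theta(\zeta\epsilon^{-2})$, and $T>2R+3$ for small $c$.

For a large absolute constant $C_2$, Lemma C.1(a) shows that each $f^n$ is 1-Lipschitz and $(\zeta/4)$-smooth, and that the initial gap is at most one. Thus Assumptions 3.1–3.5 hold. Lemma C.1(c) gives $\|\nabla F(x)\|\ge2\epsilon$ unless $x/\lambda$ hits $T$.

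Repeat the simulation of Lemma C.2, now stopping before the first answer that needs a nonzero hint for $t$. Its queries are independent of $\theta_t$. By Lemma A.2(a) and a union bound, the following holds in every run with probability $1-O(\epsilon)$: the first hit of any $t\ge1$ is preceded by a hit of $t-1$ made by a worker with the parity of $t$.

If $\pi_r\ge\pi_{r-1}+3$, apply this to the partial run of a worker that hits $\pi_r$ in phase $r$. That worker must have the parity of both $\pi_{r-1}+2$ and $\pi_{r-1}+3$, which is impossible. Hence $\pi_R\le2(R+1)<T-1$, and the output does not hit $T$. ∎
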